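\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[font=small]{caption}
\usepackage[square,sort,comma,numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pfend}{\hfill\ensuremath{\square}\par\medskip}

\begin{document}

\title{Convergence of Finite Adaptability via a Single Averaging Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Rezaei, Wei, and Han for finite adaptability. For convex, strictly feasible problems with $n$-dimensional uncertainty, the theorem provides policies that are constant on $K$ polyhedral regions and whose costs approach the fully adjustable optimum. Convergence is pointwise under continuity, uniform under equicontinuity, and of order $K^{-\alpha/n}$ under a uniform $\alpha$-H\"older condition. We derive all three statements from one inequality, obtained by averaging an optimal decision with a strictly feasible one. The inequality also bounds its own constant, so the argument can be carried out near one scenario and finished with one finite cover. It does not use compactness of the decision set, and this hypothesis can therefore be removed from the theorem.
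\end{abstract}

\section{Introduction}\label{sec:intro}

A planner who can store only $K$ decisions must use the same decision in many scenarios. This restriction, known as \emph{finite adaptability} \citep{bertsimas2010finite}, makes a policy easy to implement, and it is natural to ask whether its cost disappears as $K$ grows. The obstacle is feasibility. A decision that is optimal in one scenario may violate the constraints in scenarios arbitrarily close to it.

\citet[Theorem~1]{rezaei2026scalable} show that convexity and strict feasibility overcome this obstacle. Their proof introduces a local robust value function and establishes a general approximation lemma for it. The hypothesis of that lemma is verified by a limiting argument, and a second, quantitative argument gives the rate. The second argument needs global constants: a feasibility margin valid for all scenarios, and a lower bound on the objective over all decisions and scenarios. Each comes from its own compactness argument.

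This paper makes two contributions. On the side of the proof, we replace these steps with one inequality, whose constant depends on the robust value being estimated. Applied to a region of the partition, it bounds the approximation error. Applied to a pair of scenarios, it bounds the constant. The proof, in Appendix~\ref{app:proofs}, uses only the definition of convexity and elementary facts about compact subsets of $\mathbb R^n$.

On the side of the statement, we obtain every conclusion of the original theorem for an arbitrary convex decision set, which may be unbounded or infinite-dimensional (Theorem~\ref{thm:main}). The same holds for two-stage problems (Corollary~\ref{cor:two}).

\subsection{Literature Review}

Asymptotic optimality of finite adaptability was first studied by \citet{bertsimas2010finite} for linear robust problems. \citet{kedadsidhoum2025} gave counterexamples to their convergence claim and repaired it with a short covering proof. That proof assumes that nearly optimal decisions can be chosen to stay feasible near each scenario, and it concerns the worst-case value only, without a rate. Bounds on the number of policies needed with integer recourse are given by \citet{kurtz2024bounding}. The closest work is \citet{rezaei2026scalable}, which contains the only earlier proof of the full theorem that we know. We use their policies, namely nearly optimal robust decisions on a uniform grid, and their passage from uniform error to risk. They also restore feasibility by averaging with a strictly feasible decision.

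This averaging is classical. It underlies the error bound of \citet{robinson1975application} for convex inequalities, and \citet{bertsekas1999note} bounds optimal values in terms of one feasible and one infeasible point. Our Lemma~\ref{lem:avg} is a bound of this kind for the robust problem on a region, and we claim no novelty for it in isolation. The simplification lies in how it is applied. For robust linear programs under a Slater condition, \citet{chan2015stability} prove the related fact that the optimal value is locally Lipschitz in the uncertainty set, using the stability theory of semi-infinite programming. We invoke none of these results.

Section~\ref{sec:conv} states the theorem. Section~\ref{sec:simple} explains the proof and compares it with the original one, and Section~\ref{sec:conclusion} concludes. Distances and diameters in $\mathbb R^n$ are measured in the maximum norm $\|\cdot\|_\infty$, and $[m]=\{1,\ldots,m\}$.

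\section{Convergence of Polyhedral Policies}\label{sec:conv}

Let $\Xi\subseteq\mathbb R^n$ be a nonempty compact set of scenarios, let $\mathcal Y_0$ be a set of decisions in a real vector space, and let $g,h_1,\ldots,h_m:\mathcal Y_0\times\Xi\to\mathbb R$. A decision $\bm y$ is \emph{feasible} at $\bm\xi$ if $h_j(\bm y,\bm\xi)\le0$ for all $j\in[m]$, and \emph{strictly feasible} if all these inequalities are strict. Its cost is
\[
f(\bm y,\bm\xi):=
\begin{cases}
g(\bm y,\bm\xi)&\text{if $\bm y$ is feasible at $\bm\xi$},\\
+\infty&\text{otherwise}.
\end{cases}
\]
A policy $\pi:\Xi\to\mathcal Y_0$ has the value function $\phi_\pi(\bm\xi):=f(\pi(\bm\xi),\bm\xi)$. A \emph{polyhedral policy} covers $\Xi$ by finitely many regions, each the intersection of $\Xi$ with a polyhedron, and uses one decision per region. A scenario lying in several regions is assigned to the first of them.

Value functions are aggregated by a risk measure $\mathcal R_\Xi$, such as the worst case or an expectation. As in \citep{rezaei2026scalable}, we require that $\mathcal R_\Xi$ be monotone, that $\mathcal R_\Xi(0)=0$, and that $\mathcal R_\Xi(u+t)=\mathcal R_\Xi(u)+t$ for constants $t$. Regularity in the scenario is expressed through the family
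\[
\mathcal F:=\{g(\bm y,\cdot):\bm y\in\mathcal Y_0\}\cup\{h_j(\bm y,\cdot):\bm y\in\mathcal Y_0,\ j\in[m]\}.
\]

\begin{theorem}\label{thm:main}
Let $\mathcal Y_0$ be convex. For every $\bm\xi\in\Xi$, suppose that $g(\cdot,\bm\xi)$ and all $h_j(\cdot,\bm\xi)$ are convex, that some decision is strictly feasible at $\bm\xi$, and that $\pi(\bm\xi)$ minimizes $f(\cdot,\bm\xi)$ over $\mathcal Y_0$ with finite value $\phi_\pi(\bm\xi)$. Then there are polyhedral policies $\pi_K$, $K\in\mathbb N$, with at most $K$ regions and the following properties.
\begin{enumerate}[label=(\roman*)]
\item If the members of $\mathcal F$ are continuous, then $\phi_{\pi_K}\to\phi_\pi$ pointwise.
\item If $\mathcal F$ is equicontinuous, then $\phi_{\pi_K}\to\phi_\pi$ uniformly and $\mathcal R_\Xi(\phi_{\pi_K})\to\mathcal R_\Xi(\phi_\pi)$.
\item If there are $L<\infty$ and $\alpha\in(0,1]$ with $|u(\bm\xi)-u(\bm\xi')|\le L\|\bm\xi-\bm\xi'\|_\infty^\alpha$ for all $u\in\mathcal F$ and $\bm\xi,\bm\xi'\in\Xi$, then both errors in (ii) are $O(K^{-\alpha/n})$.
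\end{enumerate}
\end{theorem}

Theorem~1 of \citep{rezaei2026scalable} is this statement with the additional assumption, in (ii) and (iii), that $\mathcal Y_0$ is compact. Their two-stage corollary carries over with the same short deduction.

\begin{corollary}\label{cor:two}
Let $z^\star=\inf_{\bm x\in\mathcal X}\{c(\bm x)+\mathcal R_\Xi(\phi_{\bm x})\}$, where $c$ is real-valued and $\phi_{\bm x}$ is the optimal recourse value function for the first-stage decision $\bm x$. Let $z_K$ be the corresponding infimum over $\bm x$ and polyhedral recourse policies with at most $K$ regions. Suppose $z^\star$ is attained at some $\bm x^\star$ whose recourse problem satisfies the common hypotheses of Theorem~\ref{thm:main}. Then $z_K\to z^\star$ under (ii), and $z_K-z^\star=O(K^{-\alpha/n})$ under (iii).
\end{corollary}

\section{Simplification via an Averaging Inequality}\label{sec:simple}

This section describes the argument and identifies the steps that it removes.

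\subsection{One Inequality and Its Applications}

For a nonempty set $S\subseteq\Xi$, the best cost that a single decision can guarantee on $S$ is
\[
v(S):=\inf_{\bm y\in\mathcal Y_0}\ \sup_{\bm\xi\in S}f(\bm y,\bm\xi).
\]
By optimality of $\pi$,
\begin{equation}\label{eq:lower}
v(S)\ge\phi_\pi(\bm\xi)\qquad\text{for every }\bm\xi\in S.
\end{equation}
Suppose that on $S$ some decision satisfies both the constraints and the cost bound $g\le B$ with slack $\delta>0$. Let $\bm\xi\in S$, and suppose that the objective and constraint values of $\pi(\bm\xi)$ vary by at most $w$ on $S$. Averaging the two decisions cancels the variation against the slack and gives
\begin{equation}\label{eq:key}
v(S)-\phi_\pi(\bm\xi)\le\frac{w}{\delta}\,\bigl(B-v(S)\bigr).
\end{equation}

The useful feature of \eqref{eq:key} is that $v(S)$ appears on the right, where \eqref{eq:lower} lets us replace it by the optimal value at \emph{any} scenario of $S$. Fix a scenario $\bm a$. Taking for $S$ the region of $\bm a$ gives convergence at $\bm a$. Under equicontinuity, taking $S=\{\bm a,\bm\xi\}$ shows that $B-\phi_\pi(\bm\xi)\le2(B-\phi_\pi(\bm a))$ for all $\bm\xi$ near $\bm a$. One constant then serves all regions near $\bm a$, and a finite cover of $\Xi$ gives (ii) and (iii) together.

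\subsection{Comparison with the Original Proof}

Table~\ref{tab:compare} compares the two proofs. The largest difference is the control of the constant. In \citep{rezaei2026scalable}, it rests on the fact that a real-valued convex function on a compact convex set in finite dimensions is bounded below. That bound is then made uniform over $\Xi$. No such bound need exist in our setting, as the problem $\min\{y\in\mathbb R:\xi-y\le0\}$ with $\xi\in[0,1]$ shows. The two-point application of \eqref{eq:key} compares only optimal values, so it needs no topology on $\mathcal Y_0$.

\begin{table}[!ht]
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{center}\small\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline
Ingredient & \citet{rezaei2026scalable} & This paper\\
\hline
Robust decisions on a uniform grid & Yes & Yes\\
Approximation lemma for a local robust value function & Yes & No\\
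Lebesgue number of a cover & Yes & No\\
Global feasibility margin & Yes & No\\
Lower bound for $g$ on $\mathcal Y_0\times\Xi$ & Yes & No\\
Compactness of $\mathcal Y_0$ & Yes & No\\
Separate averaging computations & 2 & 1\\
Covering arguments on $\Xi$ & 3 & 1\\
\hline
\end{tabular}
\end{center}
{\footnotesize\emph{Notes.} The three covering arguments give feasibility of the regions, the global margin, and the uniform lower bound. A fourth, in Lemma~2 of \citep{rezaei2026scalable}, is not needed for their theorem and is not counted. Both proofs also use the fact that an equicontinuous family on a compact set is uniformly equicontinuous.\par}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Pointwise convergence, uniform convergence, and the H\"older rate for polyhedral policies all follow from inequality~\eqref{eq:key}, applied near one scenario at a time. Convexity is used once, to average two decisions, and the decision set need not be compact. The argument does not reach integer decisions, for which averaging is unavailable. It uses only the diameters of the regions, and it would be interesting to know when partitions fitted to the problem give better rates than the grid.

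\appendix
\section{Mathematical Proofs}\label{app:proofs}

We first prove inequality~\eqref{eq:key} under the common hypotheses of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:avg}
Let $\bm\xi\in S\subseteq\Xi$, $\bar{\bm y}\in\mathcal Y_0$, $B\in\mathbb R$, $\delta>0$, and $w\ge0$. Suppose that on $S$, for all $j\in[m]$,
\begin{align}
g(\bar{\bm y},\cdot)&\le B-\delta, & h_j(\bar{\bm y},\cdot)&\le-\delta,\label{eq:slack}\\
g(\pi(\bm\xi),\cdot)&\le\phi_\pi(\bm\xi)+w, & h_j(\pi(\bm\xi),\cdot)&\le w.\label{eq:excess}
\end{align}
Then $v(S)$ is finite and \eqref{eq:key} holds.
\end{lemma}

\noindent\textbf{Proof.}
Let $\bm y:=(w\bar{\bm y}+\delta\pi(\bm\xi))/(w+\delta)\in\mathcal Y_0$. Add $w$ times \eqref{eq:slack} to $\delta$ times \eqref{eq:excess}. The terms $\pm w\delta$ cancel, so by convexity $h_j(\bm y,\cdot)\le0$ and $(w+\delta)\,g(\bm y,\cdot)\le wB+\delta\phi_\pi(\bm\xi)$ on $S$. Hence
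\[
(w+\delta)\,v(S)\le wB+\delta\phi_\pi(\bm\xi).
\]
With \eqref{eq:lower}, this shows that $v(S)$ is finite, and it rearranges to \eqref{eq:key}.
\pfend

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Enclose $\Xi$ in a cube of side $D>0$ and cut the cube into $\lfloor K^{1/n}\rfloor^n\le K$ equal closed subcubes. The regions are their nonempty intersections with $\Xi$, and have diameter at most $\epsilon_K:=2DK^{-1/n}$. On a region $C$, let $\pi_K$ use a decision whose worst-case cost on $C$ is at most $v(C)+1/K$. One exists because $v(C)>-\infty$ by \eqref{eq:lower}; if $v(C)=+\infty$, any decision will do. Writing $C_K(\bm\xi)$ for the region assigned to $\bm\xi$, we have
\begin{equation}\label{eq:policy}
\phi_\pi(\bm\xi)\le\phi_{\pi_K}(\bm\xi)\le v(C_K(\bm\xi))+1/K.
\end{equation}

In all three cases the members of $\mathcal F$ are continuous. Fix $\bm a\in\Xi$ and a decision $\bar{\bm y}$ that is strictly feasible at $\bm a$, and put $U_r:=\{\bm\xi\in\Xi:\|\bm\xi-\bm a\|_\infty<r\}$. By continuity, \eqref{eq:slack} holds on $U_{2r}$ for some $B\in\mathbb R$ and $\delta,r>0$. Let $\bm\xi\in U_r$ and $\epsilon_K\le r$, so that $C_K(\bm\xi)\subseteq U_{2r}$. Let $w_K(\bm\xi)$ be the largest oscillation (supremum minus infimum) on $C_K(\bm\xi)$ of the $m+1$ functions $g(\pi(\bm\xi),\cdot)$ and $h_j(\pi(\bm\xi),\cdot)$. Since $\pi(\bm\xi)$ is feasible at $\bm\xi$, condition \eqref{eq:excess} holds for $S=C_K(\bm\xi)$ and $w=w_K(\bm\xi)$. Lemma~\ref{lem:avg}, \eqref{eq:lower}, and \eqref{eq:policy} give
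\begin{equation}\label{eq:local}
0\le\phi_{\pi_K}(\bm\xi)-\phi_\pi(\bm\xi)\le\frac{B-\phi_\pi(\bm\xi)}{\delta}\,w_K(\bm\xi)+\frac1K.
\end{equation}
By continuity, $w_K(\bm a)\to0$. Taking $\bm\xi=\bm a$ proves (i).

Now let $\mathcal F$ be equicontinuous, as it is in both (ii) and (iii). Since $\Xi$ is compact,
\[
\omega(t):=\sup\{|u(\bm\xi)-u(\bm\xi')|:u\in\mathcal F,\ \bm\xi,\bm\xi'\in\Xi,\ \|\bm\xi-\bm\xi'\|_\infty\le t\}
\]
tends to $0$ as $t\downarrow0$. Decrease $r$ so that $\omega(r)\le\delta$. For $\bm\xi\in U_r$, Lemma~\ref{lem:avg} then applies with $S=\{\bm a,\bm\xi\}$ and $w=\delta$, and gives $v(S)-\phi_\pi(\bm\xi)\le B-v(S)$. By \eqref{eq:slack} and \eqref{eq:lower},
\begin{equation}\label{eq:double}
0\le B-\phi_\pi(\bm\xi)\le2\bigl(B-v(S)\bigr)\le2\bigl(B-\phi_\pi(\bm a)\bigr).
\end{equation}
Thus the coefficient of $w_K(\bm\xi)$ in \eqref{eq:local} is bounded on $U_r$, and $w_K(\bm\xi)\le\omega(\epsilon_K)$. As $\bm a$ varies, finitely many of these neighborhoods cover $\Xi$. Hence there is $M<\infty$ such that, for all large $K$,
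\[
0\le\phi_{\pi_K}-\phi_\pi\le\eta_K:=M\omega(\epsilon_K)+1/K\qquad\text{on }\Xi.
\]
By \eqref{eq:double} and the same cover, $\phi_\pi$ is bounded, so $\mathcal R_\Xi(\phi_\pi)$ is finite. Applying $\mathcal R_\Xi$ to $\phi_\pi\le\phi_{\pi_K}\le\phi_\pi+\eta_K$ gives $0\le\mathcal R_\Xi(\phi_{\pi_K})-\mathcal R_\Xi(\phi_\pi)\le\eta_K$. Since $\eta_K\to0$, this proves (ii). Under (iii), $\omega(t)\le Lt^\alpha$ and $1/K\le K^{-\alpha/n}$, so $\eta_K\le(ML(2D)^\alpha+1)K^{-\alpha/n}$.
\pfend

\noindent\textbf{Proof of Corollary~\ref{cor:two}.}
Monotonicity of $\mathcal R_\Xi$ gives $z_K\ge z^\star$. Pairing $\bm x^\star$ with the policy $\pi_K$ for its recourse problem gives $z_K-z^\star\le\mathcal R_\Xi(\phi_{\pi_K})-\mathcal R_\Xi(\phi_{\bm x^\star})$, and Theorem~\ref{thm:main} bounds the right-hand side.
\pfend

\begin{remark}
Two further facts can be read from the proof of Theorem~\ref{thm:main}. First, under (i) alone, \eqref{eq:local} shows that $\phi_{\pi_K}$ is finite on $U_r$ once $\epsilon_K\le r$. By a finite cover, $\pi_K$ is feasible on all of $\Xi$ for large $K$, as in \citep{rezaei2026scalable}. Second, $\omega$ is used only to verify \eqref{eq:excess}, which involves only optimal decisions. Given (i), the conditions in (ii) and (iii) are therefore needed only for the members of $\mathcal F$ with $\bm y\in\pi(\Xi)$.
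\end{remark}

\end{document}
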